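# Structured L-BFGS with unbounded diagonal scaling and its worst-case rate of convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** ROSE is a structured L-BFGS method of Mannel and Aggrawal whose seed matrix is the sum of a diagonal matrix and an approximate Hessian of a regularizer. Under a Kurdyka–Łojasiewicz-type inequality it is known to converge linearly if the L-BFGS operators and their inverses are bounded. The algorithm does not enforce the first of these bounds, and the known rate is inversely proportional to it. We remove this assumption for uniformly positive definite seed matrices. If the diagonal entries computed so far do not exceed $\Gamma$, the rate is of order $(\log\log\Gamma/\log\Gamma)^2$ instead of $1/\Gamma$. Without any bound, objective values, iterates and gradients converge like $\exp(-c\,k^{1/3}(\log k)^{2/3})$. An example in $\mathbb R^4$ shows that this is the exact worst-case order, and a simple additional test restores linear convergence. We also obtain an iteration complexity bound and rates for all Łojasiewicz exponents. The upper bounds hold in Hilbert space, for non-convex objectives and for every memory size.

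**Mathematics Subject Classification** 65K05 · 65K10 · 90C26 · 90C48 · 90C53

## 1 Introduction

### 1.1 Topic

We consider the problem
$$\min_{x\in\mathcal X}\ \mathcal J(x),\qquad \mathcal J=\mathcal D+\mathcal S,$$
where $\mathcal X$ is a Hilbert space, $\mathcal D$ is a data term and $\mathcal S$ is a regularizer. The method ROSE of Mannel and Aggrawal [14] runs L-BFGS with the seed matrix $B_k^{(0)}=D_k+S_k$. Here $S_k$ approximates $\nabla^2\mathcal S(x_k)$, and $D_k$ is a diagonal matrix obtained by solving a secant equation in each coordinate.

Let $g_k:=\nabla\mathcal J(x_k)$, $\mathcal J^*:=\lim_k\mathcal J(x_k)$ and $\Delta_k:=\mathcal J(x_k)-\mathcal J^*$. The main rate result of [14], its Theorem 3.7, concerns runs for which there are $\mu>0$ and $\bar k$ with
$$\mu\Delta_k\le\|g_k\|^2\qquad\forall k\ge\bar k. \tag{1}$$
It assumes that the L-BFGS operators $B_k$ and their inverses are bounded. It concludes that $(x_k)$ converges r-linearly and that
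$$\Delta_{k+1}\le\Bigl(1-\frac{\sigma\alpha_k\mu}{\|B_k\|}\Bigr)\Delta_k\qquad\forall k\ge\bar k, \tag{2}$$
where $\alpha_k$ is the step size and $\sigma$ is the Armijo parameter.

The bound on $B_k^{-1}$ can be ensured by choosing $(S_k)$ uniformly positive definite. The bound on $B_k$ is more delicate. An entry of $D_k$ is a quotient whose denominator is a single coordinate of the previous step, so it can be arbitrarily large. Only a safeguard of order $\|g_k\|^{-c_2}$ limits it, where $c_2>0$ is a parameter, and this safeguard tends to infinity.

We determine how fast ROSE converges when $(B_k)$ is not assumed to be bounded. The analysis rests on a self-correcting property of the diagonal scaling. While the method takes short steps, an oversized entry that belongs to a large gradient coordinate has to shrink rapidly. An entry of size $\Gamma$ can therefore delay progress for only $O(\log\Gamma/\log\log\Gamma)$ iterations.

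### 1.2 Related work

The convergence theory of [14] is inherited from the work of Mannel, Aggrawal and Modersitzki [15] on seed matrices $\tau_kI+S_k$. It uses only the extreme eigenvalues of $D_k$. The linear rates for safeguarded L-BFGS methods in [11, 13, 19] also rest on spectral bounds that are uniform in $k$. These are either enforced by the algorithm or derived from local strong convexity.

Coordinatewise secant quotients appear in the multivariate spectral gradient method [8] and, in regularized form, in the diagonal Barzilai–Borwein method [17]. The preprint [6] studies how accurately secant pairs determine a diagonal metric.

For trust-region methods, unbounded Hessian approximations are treated in [7, 10]. The complexity bounds there deteriorate with the growth of $\|B_k\|$. Self-correction of full BFGS on convex problems goes back to Byrd and Nocedal [2]; see [9] for non-asymptotic results. That theory uses traces and determinants, whereas our argument follows individual coordinates. We are not aware of an earlier rate for diagonally scaled L-BFGS that depends only logarithmically on the size of the scaling.

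For general Łojasiewicz exponents we adapt a recursion argument of Attouch and Bolte [1]. In our example we first prescribe the iterates and then interpolate an objective, as is done in [3, 4]. Powell's example for coordinate descent [18] is a classical instance of a related effect: the iterates keep moving in coordinates in which the gradient is small.

### 1.3 Main contributions

The table summarizes the results under Assumption 3.1. Its middle column shows what the estimate $\mathcal J(x_k)-\mathcal J(x_{k+1})\ge\sigma\alpha_k\|g_k\|^2/\|B_k\|$ behind (2) gives. The first entry of that column is the result of [14]. The other two follow by inserting the safeguard.

| Setting | Estimate based on $\lVert B_k\rVert$ | This paper |
|---|---|---|
| (1) and $\lVert D_k\rVert\le\Gamma$: iterations until $\Delta_k\le\epsilon$ | $O\bigl(\Gamma\log\frac1\epsilon\bigr)$ | $O\bigl((\frac{\log\Gamma}{\log\log\Gamma})^2\log\frac1\epsilon\bigr)$ |
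| (1) only: size of $\Delta_k$ | $O(k^{-2/c_2})$ | $O\bigl(e^{-ck^{1/3}(\log k)^{2/3}}\bigr)$ |
| without (1): iterations until $\lVert g_k\rVert\le\epsilon$ | $O(\epsilon^{-2-c_2})$ | $O\bigl(\epsilon^{-2}(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)})^2\bigr)$ |

These bounds are proved in Theorems 3.6 and 3.7. In addition,

- we show that the second row is sharp for every choice of the algorithmic parameters, so the boundedness assumption of [14] can fail and linear convergence can fail with it (Theorem 4.1);
- we prove convergence of the iterates for every Łojasiewicz exponent, with the standard rates of the gradient method up to logarithmic factors (Theorem 3.9);
- we restore linear convergence through one comparison of norms per iteration (Corollary 3.10).

### 1.4 Organization and notation

Section 2 recalls ROSE. Section 3 contains the convergence results and Section 4 the example. Section 5 concludes.

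The space $\mathcal X$ is real and has a fixed finite or countable orthonormal basis $(e_j)$. We write $x^Ty$ for the scalar product and $[v]_j:=v^Te_j$. The vector $|v|$ has the coordinates $|[v]_j|$, so $\||v|\|=\|v\|$. An operator is diagonal if every $e_j$ is an eigenvector. We abbreviate $\mathcal J_k:=\mathcal J(x_k)$ and $\Omega:=\{x:\mathcal J(x)\le\mathcal J_0\}$. The letters $c$ and $C$ without index denote positive constants that are independent of $k$ and may change from line to line. Finally,
$$\nu(\Gamma):=\min\{n\in\mathbb N:\ n^n\ge\Gamma\}.$$
We have $\nu(\Gamma)\sim\log\Gamma/\log\log\Gamma$ as $\Gamma\to\infty$. For instance, $\nu(10^6)=8$.

## 2 The structured L-BFGS method ROSE

We state the method of [14] with tolerance zero and finite $C_0$. All $S_k$ and $D_k$ are bounded, symmetric and positive semi-definite.

> **Algorithm ROSE.** Choose $x_0\in\mathcal X$, $\ell\in\mathbb N_0$, $0\le c_0\le C_0<\infty$, $c_s,c_1,c_2,\tau>0$ and $S_0$. Let $D_0:=\tau I$. For $k=0,1,2,\ldots$:
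>
> 1. Let $B_k$ result from $B_k^{(0)}:=D_k+S_k$ by BFGS updates with those pairs $(s_i,y_i)$, $\max\{0,k-\ell\}\le i<k$, that satisfy $y_i^Ts_i>c_s\|s_i\|^2$. Let $d_k:=-B_k^{-1}g_k$.
> 2. Compute a step size $\alpha_k>0$. Let $s_k:=\alpha_kd_k$, $x_{k+1}:=x_k+s_k$ and $y_k:=g_{k+1}-g_k$. Stop if $g_{k+1}=0$.
> 3. Choose $S_{k+1}$. Let $z_k:=y_k-S_{k+1}s_k$ and
> $$\omega^l_{k+1}:=\min\{c_0,c_1\|g_{k+1}\|^{c_2}\},\qquad \omega^u_{k+1}:=\max\{C_0,(c_1\|g_{k+1}\|^{c_2})^{-1}\}.$$
> 4. If $z_k^Ts_k>0$, let $T_{k+1}:=[\omega^l_{k+1},\omega^u_{k+1}]$. Otherwise let $T_{k+1}:=[\omega^l_{k+1},\hat\tau_{k+1}]$, where $\hat\tau_{k+1}$ is the projection of $\|z_k\|/\|s_k\|$ onto $[\omega^l_{k+1},\omega^u_{k+1}]$.
> 5. Choose $D_{k+1}$ with spectrum in $T_{k+1}$.

### 2.1 Choice of $D_k$

In [14] the operator $D_{k+1}$ is diagonal. If $[s_k]_j=0$, its $j$-th entry is any element of $T_{k+1}$. Otherwise it is the projection onto $T_{k+1}$ of
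$$\frac{[z_k]_j}{[s_k]_j}\quad\text{(Ds)},\qquad\text{respectively,}\qquad\left|\frac{[z_k]_j}{[s_k]_j}\right|\quad\text{(Dg)}.$$
The formula (Dg) performs better in the experiments of [14]. Those experiments also include variants that project onto a subinterval of $T_{k+1}$, whose left endpoint is at most $\max\{\omega^l_{k+1},|z_k^Ts_k|/\|s_k\|^2\}$. Our analysis uses only the following property of these choices.

**Lemma 2.1.** *Let $\|y_k\|\le L\|s_k\|$ and $\|S_{k+1}\|\le M$. Then (Ds), (Dg) and the above variants satisfy $\|D_{k+1}s_k\|\le\bigl(c_0+2(L+M)\bigr)\|s_k\|$.*

*Proof.* The projection of $t\in\mathbb R$ onto an interval with left endpoint $a\ge0$ lies in $[0,a+|t|]$. Hence $|D_{k+1}s_k|\le a|s_k|+|z_k|$ in every coordinate. It remains to note that $\|z_k\|\le(L+M)\|s_k\|$ and $a\le c_0+L+M$. ∎

### 2.2 The line search

Let $\beta,\sigma\in(0,1)$ and $\eta\in(\sigma,1)$. Armijo backtracking selects the largest $\alpha_k\in\{1,\beta,\beta^2,\ldots\}$ with
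$$\mathcal J(x_k+\alpha_kd_k)\le\mathcal J_k+\sigma\alpha_kg_k^Td_k. \tag{3}$$
The Wolfe–Powell conditions consist of (3) and $g_{k+1}^Td_k\ge\eta\,g_k^Td_k$. The strong Wolfe–Powell conditions imply them.

## 3 Convergence results

All results of this section rely on the following assumption.

**Assumption 3.1.**

1) $\mathcal J$ is continuously differentiable and bounded below, and $\nabla\mathcal J$ is $L$-Lipschitz in $\Omega$.
2) There are $m,M>0$ such that $\|S_k\|\le M$ and $v^TB_k^{(0)}v\ge m\|v\|^2$ for all $k$ and $v$.
3) The step sizes are computed by Armijo backtracking, or they satisfy the Wolfe–Powell conditions and $\alpha_k\le\bar\alpha$ for a constant $\bar\alpha$.
4) Every $D_k$ is diagonal, and there is $K_0$ such that $\|D_{k+1}s_k\|\le K_0\|s_k\|$ for all $k$.
5) There holds $g_k\ne0$ for all $k$.

**Remark 3.2.** No bound on $\|D_k\|$ or $\|B_k\|$ is assumed. By Lemma 2.1, part 4) holds for all diagonal choices of [14], with $K_0=c_0+2(L+M)$.

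Part 2) holds if $(S_k)$ is bounded and uniformly positive definite. This is the condition that [14, Remark 3.6] offers for ensuring that $(\|B_k^{-1}\|)$ is bounded. For $\ell=0$ the lower bound in 2) is equivalent to that boundedness, while for $\ell>0$ it is stronger. The bound on Wolfe–Powell steps in 3) is implicit in [14, Theorem 3.7], since (2) forces $\alpha_k\le\|B_k\|/(\sigma\mu)$.

The constants $K_1,\ldots,K_4$ below depend only on $L,M,m,K_0,\ell,c_s$ and the line search parameters. In particular, they are independent of $C_0,c_1,c_2$ and of the dimension of $\mathcal X$.

### 3.1 Self-correction of the diagonal scaling

Let $u_k:=(-g_k^Td_k)^{1/2}$ and $\hat s_k:=s_k/\|s_k\|$. For $i<0$ we set $\hat s_i:=0$.

**Lemma 3.3.** *Let Assumption 3.1 hold. Then $u_k>0$ for all $k$, and there are a constant $K_1$ and vectors $r_k$ such that*

1) $\|d_k\|\le K_1u_k$;
2) $\|D_kr_k-g_k\|\le K_1u_k$;
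3) $r_k=\sum_{i=k-\ell}^k\lambda_{k,i}\hat s_i$ *with* $\sum_i|\lambda_{k,i}|\le K_1u_k$.

*Proof.* Let $(s^1,y^1),\ldots,(s^n,y^n)$, $n\le\ell$, be the pairs that enter $B_k$. They satisfy $(y^i)^Ts^i>c_s\|s^i\|^2$ and $\|y^i\|\le L\|s^i\|$. The two-loop recursion [16, Algorithm 7.4] starts from $q^n:=g_k$ and computes
$$a_i:=\frac{(s^i)^Tq^i}{(y^i)^Ts^i},\qquad q^{i-1}:=q^i-a_iy^i\qquad(i=n,\ldots,1).$$
It then sets $r^0:=(B_k^{(0)})^{-1}q^0$ and
$$b_i:=a_i-\frac{(y^i)^Tr^{i-1}}{(y^i)^Ts^i},\qquad r^i:=r^{i-1}+b_is^i\qquad(i=1,\ldots,n),$$
and it returns $d_k=-r^n$.

By construction, $(s^i)^Tq^{i-1}=0$ and $(y^i)^Tr^i=a_i(y^i)^Ts^i$. Thus $(q^i)^Tr^i=(q^{i-1})^Tr^{i-1}+a_i^2(y^i)^Ts^i$, and summation gives
$$-g_k^Td_k=(r^0)^TB_k^{(0)}r^0+\sum_ia_i^2(y^i)^Ts^i\ge m\|r^0\|^2+c_s\sum_i\|a_is^i\|^2 .$$
The right-hand side is positive because $g_k\neq0$. We infer that
$$\|r^0\|\le\frac{u_k}{\sqrt m},\qquad\|a_is^i\|\le\frac{u_k}{\sqrt{c_s}},\qquad\|b_is^i\|\le\frac{u_k}{\sqrt{c_s}}+\frac L{c_s}\|r^{i-1}\|.$$
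By induction, all $\|r^i\|$ and $\|b_is^i\|$ are bounded by a constant multiple of $u_k$. This proves 1). For $r_k:=r^0$, the claims 2) and 3) follow from
$$D_kr^0-g_k=-S_kr^0-\sum_ia_iy^i\qquad\text{and}\qquad r^0=-\|d_k\|\hat s_k-\sum_ib_is^i.\qquad∎$$

**Lemma 3.4.** *Let Assumption 3.1 hold. Then there is $K_2$ such that*
$$\bigl(u_k+\|s_k\|+\|y_k\|\bigr)^2\le K_2(\mathcal J_k-\mathcal J_{k+1})\qquad\forall k.$$

*Proof.* We first bound $\alpha_k$ from below. For Armijo backtracking, let $t^*$ be the supremum of all $t$ such that (3) holds for every step size in $[0,t]$. Then $0<t^*<\infty$, equality holds in (3) for the step size $t^*$, and the segment from $x_k$ to $x_k+t^*d_k$ lies in $\Omega$. Therefore
$$\sigma t^*u_k^2=\mathcal J_k-\mathcal J(x_k+t^*d_k)\ge t^*u_k^2-\tfrac L2(t^*)^2K_1^2u_k^2 .$$
It follows that $\alpha_k\ge\min\{1,\beta t^*\}\ge\min\{1,2\beta(1-\sigma)/(LK_1^2)\}$.

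For Wolfe–Powell steps, $(1-\eta)u_k^2\le y_k^Td_k\le L\alpha_kK_1^2u_k^2$ gives $\alpha_k\ge(1-\eta)/(LK_1^2)$.

In both cases the claim follows from $\mathcal J_k-\mathcal J_{k+1}\ge\sigma\alpha_ku_k^2$, $\|s_k\|\le\alpha_kK_1u_k$, $\|y_k\|\le L\|s_k\|$ and the upper bound on $\alpha_k$. ∎

The next lemma is the key step. It bounds $\|g_k\|$ by the progress made in a window of iterations around $k$. The size of $D_k$ affects only the length of the window.

**Lemma 3.5.** *Let Assumption 3.1 hold. Let $k\in\mathbb N_0$ and $n\in\mathbb N$ satisfy $\|D_k\|\le n^n$, and define*
$$N:=(\ell+1)(n+1),\qquad W:=\{i\in\mathbb N_0:\ k-\ell(n+1)\le i\le k+n\}.$$
*Then, with a constant $K_3\ge1$,*
$$\|g_k\|^2\le K_3N\sum_{i\in W}(\mathcal J_i-\mathcal J_{i+1}). \tag{4}$$

*Proof.* Define the vectors
$$E_1:=\sum_{i\in W}\bigl(|D_ir_i-g_i|+|y_i|\bigr),\qquad E_2:=K_1\sum_{i\in W}u_i|D_i\hat s_{i-1}|,\qquad E_3:=2^{-n}K_1u_k\sum_{i\in W}|\hat s_i|.$$
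We claim that, in every coordinate,
$$|g_k|\le2E_1+4E_2+2E_3. \tag{5}$$
Fix $j$ and let $G:=|[g_k]_j|$. We may assume that $G>2[E_1]_j$ and $G>4[E_2]_j$. Denote the $j$-th diagonal entry of $D_i$ by $\gamma_i$, and let
$$p_i:=|[\hat s_i]_j|,\qquad P_i:=\max\{p_{i-\ell},\ldots,p_i\}.$$

*Step 1: A local growth inequality.* For $i\in W$, the difference $g_i-g_k$ is, up to sign, a sum of vectors $y_l$ with $l\in W$. Hence $|[D_ir_i-g_k]_j|\le[E_1]_j<G/2$. Together with Lemma 3.3 3), this yields
$$G\le2\gamma_i|[r_i]_j|\le2K_1u_i\gamma_iP_i\qquad\forall i\in W. \tag{6}$$
Multiplying by $p_{i-1}/G$, we obtain
$$p_{i-1}\le\varepsilon_iP_i\qquad\forall i\in W,\qquad\text{where }\ \varepsilon_i:=\frac{2K_1u_i\gamma_ip_{i-1}}G. \tag{7}$$
Since $D_i$ is diagonal, $\gamma_ip_{i-1}=|[D_i\hat s_{i-1}]_j|$. Thus $\sum_{i\in W}\varepsilon_i=2[E_2]_j/G\le\frac12$.

*Step 2: A chain of indices.* By (6) we have $P_k>0$. Choose $i_0\in[k-\ell,k]$ with $p_{i_0}=P_k$. Suppose that, for some $t<n$, we have found $i_t\in[k-\ell(t+1),k+t]$ with $p_{i_t}>0$. Then $i_t\ge0$, so $i_t+1\in W$. Choose $i_{t+1}\in[i_t+1-\ell,i_t+1]$ with $p_{i_{t+1}}=P_{i_t+1}$. By (7),
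$$p_{i_t}\le\varepsilon_{i_t+1}\,p_{i_{t+1}}.$$
In particular $p_{i_{t+1}}\ge2p_{i_t}>0$, and $i_{t+1}\in[k-\ell(t+2),k+t+1]$.

We obtain indices $i_0,\ldots,i_n\in W$. They are distinct because $(p_{i_t})_t$ is strictly increasing. Hence $\sum_{t<n}\varepsilon_{i_t+1}\le\frac12$, and the inequality of arithmetic and geometric means gives
$$P_k\le p_{i_n}\prod_{t<n}\varepsilon_{i_t+1}\le(2n)^{-n}p_{i_n}.$$
Inserting this and $\gamma_k\le n^n$ into (6) for $i=k$, we find $G\le2K_1u_k2^{-n}p_{i_n}\le2[E_3]_j$. This proves (5).

*Step 3: Taking norms.* The set $W$ has at most $N\le(\ell+1)2^n$ elements, so $\|E_3\|\le(\ell+1)K_1u_k$. We bound $\|E_1\|$ by Lemma 3.3 2) and $\|E_2\|$ by Assumption 3.1 4). Then (5) yields
$$\|g_k\|\le2K_1(\ell+2+2K_0)\sum_{i\in W}u_i+2\sum_{i\in W}\|y_i\|.$$
The Cauchy–Schwarz inequality and Lemma 3.4 now imply (4). ∎

In what follows we write
$$\nu_k:=\nu\Bigl(\max_{i\le k}\|D_i\|\Bigr).$$
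For given $k$, take $n=\nu_k$ and $N=(\ell+1)(\nu_k+1)\le2(\ell+1)\nu_k$. If $0\le i\le k-N$, then $\{i,\ldots,i+N-1\}$ is the window of the index $i':=i+\ell(n+1)$. Hence (4) gives
$$\|g_{i'}\|^2\le K_3N(\mathcal J_i-\mathcal J_{i+N}),\qquad\text{where } i\le i'<i+N. \tag{8}$$

### 3.2 Global convergence of Algorithm ROSE

The first claim of the next theorem is known from [14, Theorem 3.3]. The other two quantify it.

**Theorem 3.6.** *Let Assumption 3.1 hold. Then:*

1) $g_k\to0$.
2) *For all $k\ge1$ there holds $\min_{i<k}\|g_i\|^2\le8K_3(\ell+1)^2\,\nu_k^2\Delta_0/k$.*
3) *As $\epsilon\to0$, the first $k$ with $\|g_k\|\le\epsilon$ is of order*
$$O\Bigl(\epsilon^{-2}\Bigl(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\Bigr)^2\Bigr).$$

*Proof.* The algorithm ensures that
$$\|g_i\|\ge\epsilon\quad\Longrightarrow\quad\|D_i\|\le\max\{\tau,C_0,c_1^{-1}\epsilon^{-c_2}\}. \tag{9}$$
If $\|g_k\|\ge\epsilon$ held for infinitely many $k$, then (4) would hold for these $k$ with a fixed $n$. Its right-hand side tends to zero because $(\mathcal J_k)$ converges. This contradiction proves 1).

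If $k\ge N$, we sum (8) over $i=0,N,\ldots,(\lfloor k/N\rfloor-1)N$ and obtain $\min_{i<k}\|g_i\|^2\le2K_3N^2\Delta_0/k$. If $k<N$, the same bound follows from (4) at the index $0$. This proves 2), and 3) follows from 2) and (9). ∎

### 3.3 Rate of convergence of Algorithm ROSE

#### 3.3.1 Convergence under a Kurdyka–Łojasiewicz-type inequality

We now state the main result. Let
$$\phi(k):=k^{1/3}(\log k)^{2/3}.$$

**Theorem 3.7.** *Let Assumption 3.1 and (1) hold. Then $(x_k)$ converges to some $x^*$ with $\nabla\mathcal J(x^*)=0$ and $\mathcal J(x^*)=\mathcal J^*$. Moreover:*

1) *With $K_4:=8K_3(\ell+1)^2$ there holds*
$$\Delta_k\le2\exp\Bigl(-\frac{\min\{\mu,1\}}{K_4}\cdot\frac{k-\bar k}{\nu_k^2}\Bigr)\Delta_{\bar k}\qquad\forall k\ge\bar k. \tag{10}$$
2) *There are $c,C>0$ such that*
$$\Delta_k+\|x_k-x^*\|+\|g_k\|\le Ce^{-c\,\phi(k)}\qquad\forall k\ge2.$$
3) *If $\|D_k\|\le\Gamma$ for all $k$, then $\Delta_k$, $\|x_k-x^*\|^2$ and $\|g_k\|^2$ converge r-linearly to zero with the factor $\exp\bigl(-\min\{\mu,1\}/(K_4\nu(\Gamma)^2)\bigr)$.*

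*Proof.* **Proof of 1):** Fix $k\ge\bar k$ and let $\bar k\le i\le k-N$. Since $(\Delta_k)$ is decreasing, (1) and (8) give
$$\mu\Delta_{i+N}\le\mu\Delta_{i'}\le\|g_{i'}\|^2\le K_3N(\Delta_i-\Delta_{i+N}).$$
Thus $\Delta_{i+N}\le\Delta_i/(1+\rho)$, where $\rho:=\min\{\mu,1\}/(K_3N)\le1$. Applying this $\lfloor(k-\bar k)/N\rfloor$ times, we get
$$\Delta_k\le2(1+\rho)^{-(k-\bar k)/N}\Delta_{\bar k}\le2\exp\Bigl(-\frac{\rho(k-\bar k)}{2N}\Bigr)\Delta_{\bar k}.$$
Now (10) follows from $N\le2(\ell+1)\nu_k$.

**Proof of 2):** We have $\Delta_k>0$ and $t_k:=\log(1/\Delta_k)\to\infty$. For $\bar k\le i\le k$, (1) gives $\|g_i\|^2\ge\mu e^{-t_k}$. By (9) it follows that $\max_{i\le k}\|D_i\|\le e^{Ct_k}$ for large $k$. Hence $\nu_k\le Ct_k/\log t_k$. Taking logarithms in (10), we find
$$t_k^3\ge c\,k(\log t_k)^2\qquad\text{for all large }k.$$
In particular $\log t_k\ge\frac14\log k$ for large $k$, and inserting this yields $t_k\ge c\,\phi(k)$.

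Lemma 3.4 gives $\|s_i\|\le\sqrt{K_2\Delta_i}\le Ce^{-c\phi(i)}$. Therefore
$$\sum_{i\ge k}\|s_i\|\le Ce^{-c\phi(k)/2}\sum_{i\ge2}e^{-c\phi(i)/2},$$
and the last series converges. So $(x_k)$ converges to some $x^*\in\Omega$ at the asserted rate. By continuity and Theorem 3.6 1), we have $\mathcal J(x^*)=\mathcal J^*$ and $\nabla\mathcal J(x^*)=0$. Finally, $\|g_k\|\le L\|x_k-x^*\|$.

**Proof of 3):** Use $\nu_k\le\nu(\Gamma)$ in (10), together with $\|s_i\|\le\sqrt{K_2\Delta_i}$ and $\|g_k\|\le L\|x_k-x^*\|$. ∎

**Remark 3.8.**

1) The improvement over (2) comes from the diagonal formulas and does not hold for every $D_k$ that the algorithm admits. For $\mathcal J(x)=x^2/2$, $\ell=0$, $S_k=1/2$ and Armijo backtracking, the choice $D_k=\omega_k^u$ is admissible. It gives $x_{k+1}=\bigl(1-(c_1+o(1))|x_k|^{c_2}\bigr)x_k$, so $\Delta_k$ is of exact order $k^{-2/c_2}$.
2) The theorem also covers the situation of [14, Theorem 3.9], in which $\mathcal J$ is strongly convex near a cluster point $x^*$. That point is stationary by Theorem 3.6. Since $\mathcal J_k\to\mathcal J(x^*)$ and $s_k\to0$, the iterates eventually cannot cross any given small annulus around $x^*$. Hence $x_k\to x^*$, and (1) holds.

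#### 3.3.2 Convergence for general Łojasiewicz exponents

Next we weaken (1) to
$$\mu\Delta_k^{2\theta}\le\|g_k\|^2\qquad\forall k\ge\bar k, \tag{11}$$
where $\theta\in(\frac12,1)$. If $\mathcal J$ is real analytic on $\mathbb R^d$ and $(x_k)$ is bounded, then (11) holds for some $\theta$, $\mu$ and $\bar k$. This follows by covering the compact set of cluster points with finitely many neighborhoods in which the Łojasiewicz gradient inequality [12] holds.

**Theorem 3.9.** *Let Assumption 3.1 and (11) hold, and let $\Lambda_k:=\log k/\log\log k$. Then $(x_k)$ converges to a stationary point $x^*$, and*
$$\Delta_k=O\Bigl(\bigl(\Lambda_k^2/k\bigr)^{\frac1{2\theta-1}}\Bigr),\qquad\|x_k-x^*\|=O\Bigl(\Lambda_k^{\frac1{2\theta-1}}\,k^{-\frac{1-\theta}{2\theta-1}}\Bigr).$$

*Proof.* Let $p:=2\theta-1$ and fix a large $k$. For the first estimate we may assume that $\Delta_k>k^{-1/p}$. Then $\|g_i\|^2\ge\mu k^{-2\theta/p}$ for $\bar k\le i\le k$, so $\nu_k\le C\Lambda_k$ by (9). For $\bar k\le i\le k-N$, (8) and (11) give
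$$\mu\Delta_{i+N}^{2\theta}\le K_3N(\Delta_i-\Delta_{i+N}).$$
We distinguish two cases as in [1]. If $\Delta_i\le2\Delta_{i+N}$, then
$$\Delta_{i+N}^{-p}-\Delta_i^{-p}\ge p\,\Delta_i^{-2\theta}(\Delta_i-\Delta_{i+N})\ge\frac{p\mu}{4K_3N}.$$
Otherwise $\Delta_{i+N}^{-p}-\Delta_i^{-p}\ge(2^p-1)\Delta_0^{-p}$. In both cases the increment is at least $c/N$. Summing $\lfloor(k-\bar k)/N\rfloor$ such increments, we obtain $\Delta_k^{-p}\ge ck/\Lambda_k^2$. This is the first estimate.

By Lemma 3.4 and the Cauchy–Schwarz inequality,
$$\sum_{i=k}^{2k-1}\|s_i\|\le\sqrt{K_2k\Delta_k}\le C\Lambda_k^{1/p}k^{-(1-\theta)/p}.$$
We apply this with $2^jk$ in place of $k$, use $\Lambda_{2^jk}\le(1+j)\Lambda_k$, and sum over $j\ge0$. This proves convergence of $(x_k)$ and the second estimate. The limit is stationary by Theorem 3.6. ∎

#### 3.3.3 Linear convergence with an additional test

In [14] boundedness of $(B_k)$ can be enforced by using the short interval $[\omega^l_{k+1},\hat\tau_{k+1}]$ in every iteration. For linear convergence it suffices to use it when the gradient has hardly changed.

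**Corollary 3.10.** *Let $\zeta>0$. Modify Algorithm ROSE by setting $T_{k+1}:=[\omega^l_{k+1},\hat\tau_{k+1}]$ also whenever $\|y_k\|\le\zeta\|g_{k+1}\|$. Let Assumption 3.1 and (1) hold. Then*
$$\Delta_{k+2}\le\frac{\Delta_k}{1+c\mu}\qquad\forall k\ge\bar k,$$
*where $c>0$ does not depend on $C_0,c_1,c_2$. The iterates and the gradients converge r-linearly.*

*Proof.* If $\|y_k\|\le\zeta\|g_{k+1}\|$, then $\|D_{k+1}\|\le\max\{c_0,L+M\}$, and Lemma 3.3 yields $\|g_{k+1}\|\le Cu_{k+1}$. Otherwise $\|g_{k+1}\|\le\|y_k\|/\zeta$. In both cases, (1) and Lemma 3.4 give $\mu\Delta_{k+2}\le\|g_{k+1}\|^2\le C(\Delta_k-\Delta_{k+2})$. The remaining claims follow as in Theorem 3.7 3). ∎

The test has no effect in iterations with $\|g_{k+1}\|<\|g_k\|/(1+\zeta)$, so it does not interfere with fast convergence.

## 4 Sharpness of the rate

We show that $\phi(k)$ in Theorem 3.7 2) cannot be replaced by a function that grows faster, even if (1) comes from a global Polyak–Łojasiewicz inequality.

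**Theorem 4.1.** *Let $\ell,c_0,C_0,c_s,c_1,c_2,\tau,\beta,\sigma$ be arbitrary admissible parameters, and let $\mathcal X=\mathbb R^4$ with the canonical basis. Then there are $\delta,\mu>0$, a point $x_0$ and a function $\mathcal J\in C^1(\mathbb R^4)$ with the following properties.*

1) *$\nabla\mathcal J$ is globally Lipschitz, $\min\mathcal J=0$, and $\mu\mathcal J(x)\le\|\nabla\mathcal J(x)\|^2$ for all $x$.*
2) *Algorithm ROSE with $S_k=\delta I$, the formula (Dg) and Armijo backtracking satisfies Assumption 3.1 and (1), and there are $c,C>0$ such that*
$$ce^{-C\phi(k)}\le\mathcal J(x_k)\le Ce^{-c\phi(k)}\qquad\forall k\ge2.$$

The choice $S_k=\delta I$ corresponds to the regularizer $\mathcal S(x)=\frac\delta2\|x\|^2$.

The idea is as follows. The objective has a conical helix of minimizers, and the iterates travel along its axis. The gradient is dominated by its first two coordinates and rotates with the helix. Whenever one of these coordinates passes through zero, the associated entry of $D_k$ becomes huge. The helix turns just fast enough for this to happen again before the entry has recovered. The last two coordinates move the iterates and keep $z_k^Ts_k$ positive.

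*Proof.* Let $\delta:=\min\{1,c_s/21,\tau/20\}$ and $\kappa:=c_2/2000$. For small $\xi>0$ define
$$t:=\log\frac1\xi,\qquad R:=\frac{\kappa t}{\log t},\qquad a:=\frac\xi R,\qquad h:=\frac\xi{300R^2},\qquad w:=a\,(\cos\varphi,\sin\varphi),$$
where $\varphi$ is an antiderivative of $1/a$ with respect to $\xi$. Note that $a=300Rh$.

As $\xi\to0$ we have $R\to\infty$, $\xi R'/R\to0$ and $\xi^2R''/R\to0$. Consequently $a'=(1+o(1))/R$ and $aa''\to0$. We can therefore fix $\bar\xi\in(0,1)$ such that, on $(0,\bar\xi]$, the function $R\ge1$ is decreasing, $a$ and $h$ are increasing, and
$$|a'|\le1,\qquad\|w'\|\le2,\qquad|a''|\le2/a,\qquad\|w''\|\le2/a.$$

**Step 1: A function with a helix of minimizers.** Write $x=(v,\xi,\tilde\xi)\in\mathbb R^2\times\mathbb R\times\mathbb R$. Choose smooth cutoff functions $\chi:\mathbb R^2\to[0,1]$ and $\psi:\mathbb R\to[0,1]$ such that

- $\chi(v)=1$ for $\|v\|\le1$, $\chi(v)=0$ for $\|v\|\ge4$, and $\|\nabla\chi\|\le\frac12$;
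- $\psi=1$ on $(-\infty,\bar\xi/2]$ and $\psi=0$ on $[3\bar\xi/4,\infty)$.

Let $\Phi(v,\xi):=\psi(\xi)\chi(v/a(\xi))w(\xi)$ for $0<\xi<\bar\xi$ and $\Phi:=0$ otherwise. Define
$$F(x):=\tfrac12\|v-\Phi(v,\xi)\|^2 .$$
The function $F$ is smooth outside the line $Z:=\{v=0,\ \xi=0\}$. There the first derivatives of $\Phi$ are bounded. Its second derivatives are $O(1/a)$ and vanish unless $\|v\|\le4a$, in which case $\|v-\Phi\|\le5a$. Hence $\nabla^2F$ is bounded outside $Z$.

Since $\|v-\Phi\|\le\|v\|+|\xi|$, the function $F$ is $C^1$ on $\mathbb R^4$ with zero gradient on $Z$. Every segment is a limit of segments that miss $Z$, so $\nabla F$ is globally Lipschitz. Finally, $\|\partial_v\Phi\|\le\frac12$ implies
$$\|\nabla F(x)\|\ge\tfrac12\|v-\Phi(v,\xi)\|\qquad\forall x. \tag{12}$$

In the next two steps we construct, for $k\ge1$, numbers $\xi_k$ and vectors $G_k,b_k\in\mathbb R^4$. Later, $\delta G_k$ will be the gradient at $x_k$ and $\delta b_k$ the diagonal of $B_k$. We always set
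$$[s_k]_j:=-\frac{[G_k]_j}{[b_k]_j},\qquad Y_k:=G_{k+1}-G_k,\qquad\xi_{k+1}:=\xi_k+[s_k]_3,$$
and we write $t_k,R_k,a_k,h_k,w_k$ for the values at $\xi_k$. The number $\xi_1>0$ is taken sufficiently small. Until the end of Step 5, the symbols $o(\cdot)$ and $O(\cdot)$ refer to $\xi_1\to0$ and are uniform in $k$.

**Step 2: The coordinates $j=3,4$.** Let $([G_k]_3,[G_k]_4)$ equal $(60h_k,24h_k)$ for odd $k$ and $(24h_k,60h_k)$ for even $k$. Let $([b_1]_3,[b_1]_4):=(20,12)$ and
$$[b_{k+1}]_j:=1+\left|\frac{[Y_k]_j}{[s_k]_j}-1\right|,\qquad\text{where}\quad\frac{[Y_k]_j}{[s_k]_j}=[b_k]_j\Bigl(1-\frac{[G_{k+1}]_j}{[G_k]_j}\Bigr). \tag{13}$$
We claim that $([b_k]_3,[b_k]_4)$ equals $(20,12)+o(1)$ for odd $k$ and $(12,20)+o(1)$ for even $k$.

As long as the deviations from these values are at most $1$, we have
$$h_k\le\xi_k-\xi_{k+1}\le4h_k,\qquad h_{k+1}=(1+o(1))h_k. \tag{14}$$
By (13), each of the two entries is then mapped alternately by
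$$b\mapsto\tfrac35b+o(1)\qquad\text{and}\qquad b\mapsto2+\tfrac32b+o(1).$$
Without the error terms these maps send $20$ to $12$ and $12$ to $20$, and the product of their slopes is $\frac9{10}<1$. By induction the deviations remain $o(1)$. This proves the claim and (14) for all $k$.

For odd $k$ we obtain
$$([s_k]_3,[s_k]_4)=-(3,2)h_k+o(h_k),\qquad([Y_k]_3,[Y_k]_4)=(-36,36)h_k+o(h_k). \tag{15}$$
For even $k$ the two coordinates are interchanged. Furthermore, (14) implies
$$\xi_k\downarrow0,\qquad\sum_{i\ge k}h_i\le\xi_k,\qquad0<t_{k+1}-t_k\le R_k^{-2}. \tag{16}$$

**Step 3: The coordinates $j=1,2$.** Call $k$ a *reset* for $j$ if $k$ is even and $|[w_k]_j|\le16h_k$. At a reset let $[G_k]_j:=h_k\xi_k^{c_2}$. Otherwise choose $[G_k]_j$ such that
$$|[G_k+(w_k,0,0)]_j|\le4h_k,\qquad|[G_k]_j|\ge2h_k,\qquad|[G_k]_j-[G_{k-1}]_j|\ge2h_k,$$
omitting the last condition for $k=1$. This is possible because two open intervals of length $4h_k$ cannot cover a closed interval of length $8h_k$. As resets are never consecutive, we have for all $k\ge1$
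$$G_k=(-w_k,0,0)+O(h_k),\qquad\|G_k\|\le2a_k,\qquad h_k\le|[Y_k]_j|\le42h_k. \tag{17}$$

Let $\tilde T_k:=\delta^{-1}[\omega_k^l,\omega_k^u]$, where the safeguards are evaluated for the gradient $\delta G_k$. Since $\|G_k\|=o(\xi_k)$, we have $c_1\|\delta G_k\|^{c_2}\le\min\{\delta,\xi_k^{c_2}\}$. Thus
$$[1,\xi_k^{-c_2}]\subset\tilde T_k. \tag{18}$$
Let $[b_1]_j:=\xi_1^{-c_2}$, and let $[b_{k+1}]_j-1$ be the projection of $|[Y_k]_j/[s_k]_j-1|$ onto $\tilde T_{k+1}$. By (17) and (18),
$$[b_{k+1}]_j\ge\min\Bigl\{\xi_k^{-c_2},\ [b_k]_j\frac{|[Y_k]_j|}{|[G_k]_j|}\Bigr\}\ge\min\Bigl\{\xi_k^{-c_2},\ \frac{[b_k]_j}{600R_k}\Bigr\}. \tag{19}$$
If $k$ is a reset, the first inequality and $[b_k]_j\ge1$ give $[b_{k+1}]_j\ge\xi_k^{-c_2}$.

We now show that resets are frequent. Suppose that $k>1000R_k+1$, and let $i_1$ be the smallest even integer with $i_1\ge k-1000R_k$. In each iteration $l<k$ the angle $\varphi$ decreases by at least $h_l/a_l\ge1/(300R_k)$. Since $k-i_1\ge300\pi R_k$, the function $[w]_j$ has a zero in $[\xi_k,\xi_{i_1}]$. This zero lies in $[\xi_{i+2},\xi_i]$ for an even $i$ with $i_1\le i<k$. By (14) and $\|w'\|\le2$, this $i$ is a reset. If instead $k\le1000R_k+1$, let $i:=1$.

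In both cases $k-i\le1000R_k$, and (19) yields
$$[b_k]_j\ge\xi_i^{-c_2}(600R_k)^{-1000R_k}.$$
By (16) we have $t_i\ge t_k-1000R_k=(1-o(1))t_k$. Moreover, $R_k\log(600R_k)=(\kappa+o(1))t_k$. Hence
$$\log[b_k]_j\ge(c_2-1000\kappa-o(1))t_k=(c_2/2-o(1))t_k.$$
In particular $[b_k]_j\ge R_k^5$, and so $[s_k]_j=O(h_k/R_k^4)$ for $j=1,2$. Together with (15) and (17) this gives
$$\|s_k\|^2=(13+o(1))h_k^2,\qquad Y_k^Ts_k=(36+o(1))h_k^2,\qquad-G_k^Ts_k=(228+o(1))h_k^2. \tag{20}$$

Define $x_k:=-\sum_{i\ge k}s_i$ for $k\ge1$. Then $x_{k+1}=x_k+s_k$ and $[x_k]_3=\xi_k$. By (16), the first two coordinates $v_k$ of $x_k$ satisfy
$$\|v_k\|=O(\xi_k/R_k^4)=O(h_k/R_k^2). \tag{21}$$

**Step 4: Interpolation of the gradients.** Let $U_k$ be the open ball with center $x_k$ and radius $h_k/2$. These balls are disjoint by (14). On $U_k$ we have $\Phi=w(\xi)$ and $\|v-\Phi\|=(1+o(1))a_k$. Since $w^Tw'=aa'=(300+o(1))h$, (17) and (21) give
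$$\nabla F(x_k)=\bigl(v_k-w_k,\ (w_k-v_k)^Tw'(\xi_k),\ 0\bigr)=G_k+O(h_k).$$
Let $\vartheta$ be smooth, equal to $1$ near $0$, and compactly supported in the open ball of radius $\frac12$ around $0$. Define
$$\tilde F(x):=F(x)+\sum_{k\ge1}\vartheta\Bigl(\frac{x-x_k}{h_k}\Bigr)\bigl(G_k-\nabla F(x_k)\bigr)^T(x-x_k).$$
The $k$-th summand is supported in $U_k$. Its values, first derivatives and second derivatives are $O(h_k^2)$, $O(h_k)$ and $O(1)$, respectively. Hence $\tilde F$ is $C^1$ with globally Lipschitz gradient, and
$$\tilde F(x_k)=F(x_k),\qquad\nabla\tilde F(x_k)=G_k.$$
As $h_k=o(a_k)$, on $U_k$ we have $\tilde F=(1+o(1))F$ and, by (12), $\|\nabla\tilde F\|\ge(\frac12-o(1))\|v-\Phi\|$. Outside the balls, $\tilde F$ and $\nabla\tilde F$ agree with $F$ and $\nabla F$. Thus
$$0=\tilde F(0)\le\tilde F(x)\le4\|\nabla\tilde F(x)\|^2\qquad\forall x. \tag{22}$$

By (21), $\tilde F(x_k)=\frac12a_k^2+o(h_k^2)$. Using $aa'=(300+o(1))h$, (14) and (20), we find
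$$\tilde F(x_k)-\tilde F(x_{k+1})\ge(300-o(1))h_k^2\ge-G_k^Ts_k\qquad\forall k\ge1. \tag{23}$$

**Step 5: The first iteration.** It remains to reach $x_1$ and $b_1$ from $D_0=\tau I$. Let $b_0:=1+\tau/\delta\ge21$ and
$$[s_0]_j:=\frac{[G_1]_j}{[b_1]_j-b_0},\qquad G_0:=-b_0s_0,\qquad x_0:=x_1-s_0.$$
Then $Y_0:=G_1-G_0$ satisfies $[Y_0]_j=[b_1]_j[s_0]_j$ for all $j$. The coordinates $j=1,2$ contribute $O(a_1^2\xi_1^{c_2})=o(h_1^2)$ to $Y_0^Ts_0$. On the other hand, $\|s_0\|\ge60h_1/(b_0-20)$. Together with (20) this shows that
$$\|s_k\|^2<Y_k^Ts_k\le21\|s_k\|^2\qquad\forall k\ge0. \tag{24}$$
We now fix $\xi_1$ so small that all preceding estimates hold.

Since $[s_0]_3<0$, the point $x_0$ lies in the open half-space $U:=\{x:[x]_3>\xi_1\}$, which contains no $x_k$ with $k\ge1$. Choose $p\in U$ with $\tilde F(p)\ge\tilde F(x_1)-G_0^Ts_0$. This is possible because $\tilde F=\frac12\|v\|^2$ for $\xi\ge\bar\xi$. By (22) we have $\nabla\tilde F(p)\ne0$. So there is a matrix $A$ with $\det A>0$ and $A^T\nabla\tilde F(p)=G_0$.

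There is a smooth diffeomorphism $\Psi$ of $\mathbb R^4$ that equals the identity outside a compact subset of $U$ and satisfies $\Psi(x_0)=p$ and $\Psi'(x_0)=A$. To construct it, write $A=e^{A_1}e^{A_2}$ by polar decomposition. Then compose, in this order, the time-one flows of the vector fields $A_2(x-x_0)$, $A_1(x-x_0)$ and $p-x_0$. Each field is multiplied by a cutoff function that is compactly supported in $U$ and equals $1$ near the segment $[x_0,p]$.

Define $\mathcal J:=\delta\,\tilde F\circ\Psi$. Since $\Psi$ is the identity outside a compact set, $\nabla\mathcal J$ is globally Lipschitz and $(\Psi')^{-1}$ is bounded. Hence (22) implies claim 1). By (23) and the choice of $p$ and $A$,
$$\nabla\mathcal J(x_k)=\delta G_k,\qquad\mathcal J(x_{k+1})\le\mathcal J(x_k)+\delta G_k^Ts_k\qquad\forall k\ge0. \tag{25}$$

**Step 6: The run of the algorithm.** We show by induction that ROSE generates $(x_k)$ with $B_k=\delta\operatorname{diag}(b_k)$, where $\operatorname{diag}(b_0):=b_0I$. This holds for $k=0$. If it holds for $k$, then $d_k=s_k$, and the full step is accepted by (25). Moreover, $y_k=\delta Y_k$ and $z_k=\delta(Y_k-s_k)$.

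By (24) we have $y_k^Ts_k\le c_s\|s_k\|^2$, so the pair is not used for updating. Also by (24), $z_k^Ts_k>0$, so $T_{k+1}=\delta\tilde T_{k+1}$. No coordinate of $s_k$ vanishes. Therefore (Dg) gives $D_{k+1}+S_{k+1}=\delta\operatorname{diag}(b_{k+1})$. Here we use that, by (18), the projection is inactive for $j=3,4$ and for $k=0$. This completes the induction.

Assumption 3.1 holds with $m=M=\delta$. Since $x_k\to0$, we have $\mathcal J^*=0$, so (1) holds. The upper bound in claim 2) is then Theorem 3.7 2).

For the lower bound let $f(t):=t^3/(\log t)^2$. Then $f'(t)\le3R^2/\kappa^2$, so (16) shows that $f(t_{k+1})-f(t_k)$ is bounded. Hence $f(t_k)\le Ck$. For $k\ge2$ this gives first $\log t_k\le C\log k$ and then $t_k\le C\phi(k)$. Finally,
$$\mathcal J(x_k)\ge\tfrac\delta4a_k^2\ge ce^{-3t_k}\ge ce^{-C\phi(k)}.\qquad∎$$

**Remark 4.2.**

1) The example satisfies every hypothesis of [14, Theorem 3.7] except the boundedness of $(\|B_k\|)$, and it does not converge linearly.
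2) The function $\nu$ in (10) cannot be replaced by a non-decreasing function of order $o(\log\Gamma/\log\log\Gamma)$. Otherwise the proof of Theorem 3.7 2) would give $\log(1/\Delta_k)/\phi(k)\to\infty$, which the example rules out.
3) The example covers every $\ell$ because the curvature test rejects all pairs. It concerns (Dg) with the full interval $T_{k+1}$. We do not claim sharpness for (Ds), for the variants with subintervals, or for Theorems 3.6 and 3.9.

## 5 Conclusions

For uniformly positive definite seed matrices, the convergence analysis of ROSE does not need bounded L-BFGS operators. The coordinatewise secant formulas correct their own outliers, so the size of the diagonal enters the rate only logarithmically. Under the Kurdyka–Łojasiewicz-type inequality (1), the worst-case behavior of ROSE with (Dg) is $\exp(-\Theta(k^{1/3}(\log k)^{2/3}))$. Linear convergence can thus fail, but the test of Corollary 3.10 restores it.

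It remains open what the exact rate is for strongly convex objectives and for the formula (Ds). Like the theory in [14], our results assume that the linear systems with the seed matrix are solved exactly.
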